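\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{A Koopman--Pitman--Darmois theorem for exchangeable kernel prediction rules}
\author{Claude}
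\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel rule of order $d$ gives the predictive density at a point $x$ as an arbitrary function of $x$ and of $d$ sums $\sum_iK_j(x,X_i)$, where the kernels are continuous in the data. Measure-valued P\'olya urn sequences with continuous reinforcement densities, smoothers with continuous kernels and single attention layers are of this form. We study exchangeable sequences with positive continuous predictive densities on a locally path-connected Polish space. Suppose that the predictive density is a kernel rule of order $d$ at one sample size $n\geq2(d+1)^2$. We prove that there are fixed disjoint open sets with dense union, on each of which all fully supported distributions in the support of the prior belong to a single exponential family of order at most $d$. The bound on the order is sharp. In particular, unless the space is discrete, a prior with full weak support needs at least $\lfloor\sqrt{n/2}\rfloor$ kernels to predict at single points after $n$ observations. For priors on positive real-analytic densities on a connected domain, a bounded number of kernels suffices if and only if the model is an exponential family.
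\end{abstract}

\section{Introduction}

The P\'olya sequence of Blackwell and MacQueen \cite{BM} is generated by the predictive rule
\[\Pp(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=\frac{\theta\nu(\cdot)+\sum_{i=1}^n\delta_{X_i}(\cdot)}{\theta+n}.\]
It is exchangeable, and its prior, the Dirichlet process, has the two properties that Ferguson \cite{Fer} asked of a nonparametric prior: a large support and tractable updating. However, its realizations are discrete. To predict with densities, one would like to spread each added ball over nearby colors, as a kernel density estimator does. This leads to the \textit{measure-valued P\'olya urn sequences} (MVPS), in which $\delta_x$ is replaced by a finite measure $R_x$. When $R_x(dy)=r(x,y)\nu(dy)$, the predictive density with respect to $\nu$ is
\begin{equation}\label{mvps}
q_n(x\mid X_1,\ldots,X_n)=\frac{\theta+\sum_{i=1}^nr(X_i,x)}{\theta+\sum_{i=1}^nR_{X_i}(\X)}.
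\end{equation}

Exchangeability leaves little room for such smoothing. West \cite{West} observed that the usual kernel estimators are not coherent as predictive densities. Sariev and Savov \cite{SS}, building on Berti et al.\ \cite{BDLPR}, characterized all exchangeable MVPSs and showed that \eqref{mvps} is exchangeable only when the directing random measure is a random histogram on a fixed countable partition; see also \cite{CSS,SS2}. Recent work on prediction with kernel estimators accordingly gives up exchangeability \cite{CSRS,Hil}. The arguments in \cite{SS} rest on the fact that \eqref{mvps} is a ratio of linear statistics, and they leave open how far one has to move from \eqref{mvps} to obtain a genuinely nonparametric model. One could shrink the bandwidth with $n$, keep several urns, or pass their contents through a nonlinear function.

In this work, we allow all of these changes at once. We consider rules of the form
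\begin{equation}\label{rule}
q_n(x\mid X_1,\ldots,X_n)=F\Bigl(x,\sum_{i=1}^nK(x,X_i)\Bigr),
\end{equation}
where $K(x,\cdot)$ is a continuous function with values in $\R^d$, $F$ is arbitrary, and both may depend on $n$. We assume that the sequence is exchangeable with positive continuous predictive densities and that the sample space is locally path-connected. Our main theorem states that, if \eqref{rule} holds for a single $n\geq2(d+1)^2$, then a fixed family of disjoint cells with dense union emerges. On each cell, the fully supported distributions in the support of the prior lie in one exponential family of order at most $d$. Thus nonlinearity can turn the bins of the histogram into parametric models, but it can do no more. In particular, on a non-discrete space no such rule has a prior with large support.

When $K(x,z)$ does not depend on $x$, \eqref{rule} says that $\sum_iK(X_i)$ is a predictive sufficient statistic in the sense of \cite{FLR}. Exponential families are then expected from the Koopman--Pitman--Darmois theorem \cite{BNP,Hipp,Koop}. That theorem does not apply to \eqref{rule}, where only the statistic used at one point has bounded dimension. The full statistic $x\mapsto\sum_iK(x,X_i)$ typically determines the sample up to order, so there is no data reduction at all. Point-dependent statistics appear in Johnson's sufficientness postulate \cite{Zab}, but there the statistic is prescribed. They also appear in attention-based predictors, for which Young \cite{Young} shows that Gaussian process posteriors are not representable. Wagstaff et al.\ \cite{Wag} prove that $n$ continuous sums are needed to represent \textit{all} continuous symmetric functions of $n$ real variables. Our lower bound is of order $\sqrt n$ only, but it holds for \textit{each} prior with full weak support and positive continuous predictive densities, even though the sums may be chosen anew at every point.

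Section \ref{sec:model} introduces the model. Section \ref{sec:results} contains the main theorem, its consequences and examples that show the role of the assumptions. Proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:disc} lists what remains open.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

Throughout, $\X$ is a locally path-connected Polish space, such as an interval, an open subset of a Euclidean space, a manifold, or a countable disjoint union of these. We fix a Borel probability measure $\nu$ on $\X$ with full support, that is, one that charges every non-empty open set.

A sequence $(X_n)_{n\geq1}$ of $\X$-valued random variables will be called \textit{regular} if there are continuous functions $q_n:\X\times\X^n\to(0,\infty)$, $n\geq0$, such that $\int q_n(x\mid z)\nu(dx)=1$ for all $z\in\X^n$ and
\[\Pp(X_{n+1}\in dx\mid X_1,\ldots,X_n)=q_n(x\mid X_1,\ldots,X_n)\nu(dx)\qquad\mbox{a.s.}\]
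The vector $(X_1,\ldots,X_n)$ then has the positive continuous density
\[p(z)=\prod_{i=1}^nq_{i-1}(z_i\mid z_1,\ldots,z_{i-1}),\qquad z\in\X^n.\]
We use the same letter $p$ for all $n$, and write $(z,z')$ for the concatenation of two tuples. Since $\nu$ has full support, the sequence is exchangeable if and only if $p$ is a symmetric function on every $\X^n$.

In that case, by de Finetti's theorem \cite{Ald}, the $X_n$ are conditionally i.i.d.\ given a \textit{directing random measure} $\tP$, whose law $Q$ is the \textit{prior}. We denote by $\supp Q$ the support of $Q$ in the topology of weak convergence, and put
\[\cS(Q):=\{P\in\supp Q:P\mbox{ has full support}\}.\]
Regularity holds, for instance, if $\tP$ has a positive continuous density that is locally bounded by random variables with finite moments of all orders. Dividing all densities by a fixed positive continuous function affects nothing below, so densities with respect to Lebesgue measure are covered as well.

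\subsection{Kernel rules}

Let $d\geq1$. We say that $q_n$ is a \textit{kernel rule of order $d$} if there are a function $F$ and continuous maps $K_x:\X\to\R^d$, $x\in\X$, such that
\begin{equation}\label{def}
q_n(x\mid z)=F\Bigl(x,\sum_{i=1}^nK_x(z_i)\Bigr)\qquad\mbox{for all }x\in\X,\ z\in\X^n.
\end{equation}
Nothing is assumed about $F$, or about the dependence of $K_x$ on $x$. We denote by $d_n\in\{1,2,\ldots,\infty\}$ the smallest such order. If $\X\subseteq\R$, then $d_n\leq n$ for every regular exchangeable sequence, since the first $n$ power sums determine $z$ up to order.

\begin{example}[Urns and smoothers]
If $r$ and $z\mapsto R_z(\X)$ are continuous, then \eqref{mvps} is a kernel rule of order two. A kernel density estimator with a continuous kernel has order one, whatever its bandwidth $h_n$, and remains so when mixed with a fixed density. Any density computed pointwise from $d$ such estimators, with different kernels or bandwidths, has order $d$.
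\end{example}

\begin{example}[Exponential families]\label{ex:exp}
Suppose that the sequence is regular and that $\tP$ has density $h(x)\exp(\alpha+\eta\cdot g(x))$, where $h>0$ and $g:\X\to\R^d$ are fixed continuous functions and $(\alpha,\eta)$ is random. Then
\[p(z)=\prod_{i=1}^nh(z_i)\;\E\exp\Bigl(n\alpha+\eta\cdot\sum_{i=1}^ng(z_i)\Bigr),\]
so every $q_n$ is a kernel rule of order $d$, with $K_x=g$. We refer to such a model as an \textit{exponential family of order $d$}.
\end{example}

\section{Main results}\label{sec:results}

\subsection{General case}

Our main result is a local converse to Example \ref{ex:exp}.

\begin{theorem}\label{main}
Let $(X_n)_{n\geq1}$ be a regular exchangeable sequence with prior $Q$. Suppose that $q_n$ is a kernel rule of order $d$ for one $n\geq2(d+1)^2$. Then there exist at most countably many disjoint connected open sets $D_1,D_2,\ldots$ with dense union, and continuous functions $h_k:D_k\to(0,\infty)$ and $g_k:D_k\to\R^d$, such that every $P\in\cS(Q)$ satisfies, for every $k$,
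\begin{equation}\label{form}
P(dx)=h_k(x)\exp\bigl(\alpha_k+\eta_k\cdot g_k(x)\bigr)\nu(dx)\qquad\mbox{on }D_k,
\end{equation}
for some $\alpha_k\in\R$ and $\eta_k\in\R^d$ depending on $P$. In particular, $\tP$ has the form \eqref{form} a.s.\ on the event that it has full support.
\end{theorem}

\begin{remark}
The sets $D_k$ and the functions $h_k,g_k$ are deterministic. The dimension $d$ cannot be lowered: in Example \ref{ex:exp}, take $\X=[0,1]$, $g(x)=(x,\ldots,x^d)$ and $\eta$ uniform on a cube. For the linear rule \eqref{mvps}, it is shown in \cite{SS}, without any continuity assumption, that only the bin heights are random. Theorem \ref{main} needs continuity, but places no restriction on $F$.
\end{remark}

It follows that a bounded number of kernels is incompatible with a large support.

\begin{corollary}\label{cor:support}
Let $(X_n)_{n\geq1}$ be regular and exchangeable, and suppose that $\X$ is not discrete. If $d_n<\lfloor\sqrt{n/2}\rfloor$ for some $n$, then $\supp Q$ is nowhere dense in the space of probability measures on $\X$. In particular, if $Q$ has full weak support, then
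\[d_n\geq\lfloor\sqrt{n/2}\rfloor\qquad\mbox{for all }n.\]
\end{corollary}

Posterior distributions are carried by $\supp Q$. In the first case of the corollary, the posterior is therefore weakly inconsistent at every distribution in a dense open set.

\begin{example}[Regression and attention]
Let $\X=\mathbb{U}\times\{0,1\}$, where $\mathbb{U}$ is an open subset of a Euclidean space, and let $X_i=(U_i,Y_i)$. Suppose that the sequence is regular, that the predictive law of the next covariate is fixed, and that the probability of $Y_{n+1}=1$ at covariate $u$ is a function of $u$ and of the $J$ weighted averages
\[\frac{\sum_{i=1}^nw_j(u,X_i)v_j(X_i)}{\sum_{i=1}^nw_j(u,X_i)},\qquad j=1,\ldots,J,\]
where $w_j>0$ and $v_j:\X\to\R^a$ are continuous. This includes Nadaraya--Watson estimators and one attention layer with $J$ heads followed by an arbitrary network. It is a kernel rule of order $d=J(a+1)$. If the sequence is exchangeable and $n\geq2(d+1)^2$, then on each of a family of open sets with dense union in $\mathbb{U}$, the logarithms of the regression functions of all $P\in\cS(Q)$ lie in one affine space of dimension at most $d+1$.
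\end{example}

\subsection{Analytic and invariant cases}

In two situations the local statement becomes global, and we obtain complete characterizations.

\begin{corollary}\label{cor:analytic}
Let $\X$ be a connected open subset of a Euclidean space. Let $(X_n)_{n\geq1}$ be regular and exchangeable, and suppose that $\tP$ has a.s.\ a positive real-analytic density with respect to $\nu$. Let $r\in\{1,2,\ldots,\infty\}$ be the smallest order of an exponential family that contains $\tP$ a.s. Then
\[\min\bigl\{r,\lfloor\sqrt{n/2}\rfloor\bigr\}\leq d_n\leq r\qquad\mbox{for all }n.\]
Thus, either $r<\infty$ and $d_n=r$ for all $n\geq2r^2$, or $d_n\geq\lfloor\sqrt{n/2}\rfloor$ for all $n$.
\end{corollary}

\begin{corollary}\label{cor:circle}
Let $\X$ be the circle $\R/2\pi\mathbb{Z}$ with the uniform distribution $\nu$. Let $(X_n)_{n\geq1}$ be regular and exchangeable with a rotation invariant law, and suppose that $\tP$ has a.s.\ full support. Let $n\geq2(d+1)^2$. Then $q_n$ is a kernel rule of order $d$ if and only if there is a set $J$ of at most $d/2$ positive integers such that $\tP$ has a.s.\ a density of the form
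\[\exp\Bigl(\alpha+\sum_{j\in J}(a_j\cos jx+b_j\sin jx)\Bigr).\]
In particular, for $d=1$ the sequence is i.i.d.\ uniform.
\end{corollary}

\subsection{The role of the assumptions}

Even on a connected space, a rule of order one can have an infinite-dimensional prior, and the cells need not cover almost all of $\X$.

\begin{example}[Infinitely many cells]
Let $\nu$ be uniform on $[0,1]$, and let $I_1,I_2,\ldots$ be the gaps of a Cantor set $C\subseteq[0,1]$ of positive measure. Let $b_k\neq0$ be continuous, vanish outside $I_k$, and satisfy $\int b_k\,d\nu=0$ and $|b_k|\leq2^{-k}$. Let $\tP$ have density $1+\sum_k\varepsilon_kb_k$, where the $\varepsilon_k$ are independent fair Bernoulli variables. The likelihood factorizes over $k$, so
\[q_n(x\mid z)=1+b_k(x)\frac{e^s}{1+e^s},\qquad s=\sum_{i=1}^n\log\bigl(1+b_k(z_i)\bigr),\qquad x\in I_k,\]
and $q_n(x\mid z)=1$ elsewhere. Hence $d_n=1$ for all $n$. Every neighborhood of a point of $C$ contains infinitely many $I_k$, so no $D_k$ can meet $C$.
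\end{example}

The normalizing constant has to be part of the rule. Theorem \ref{main} is false if \eqref{def} is only required up to a factor depending on $z$.

\begin{example}[Unnormalized rules]\label{ex:lenk}
Fix $n$. Let $G$ be a centered Gaussian process with full support in $C[0,1]$ and covariance $c$, and put $Z=\int_0^1e^{G}$. Let $Q$ be the law of the density $e^G/Z$ under $Z^{n+1}d\Pp/\E Z^{n+1}$; tilted priors of this kind were introduced by Lenk \cite{Lenk}. The sequence is regular and $Q$ has full weak support. On $[0,1]^{n+1}$, $p(z)$ is proportional to $\exp(\frac12\sum_{i,j}c(z_i,z_j))$, so
\[q_n(x\mid z)\propto\exp\Bigl(\tfrac12c(x,x)+\sum_{i=1}^nc(x,z_i)\Bigr).\]
\end{example}

\begin{remark}
Continuity of the kernels and local path-connectedness cannot be dropped. There is a Cantor set in $\R$ whose elements are linearly independent over $\mathbb{Q}$. If $K$ is a Borel injection of $\X$ into this set, then $\sum_iK(z_i)$ determines $z$ up to order, and every symmetric rule has the form \eqref{def} with $d=1$. When $\X=\{0,1\}^{\mathbb{N}}$, $K$ can even be chosen continuous.
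\end{remark}

\section{Proofs}\label{sec:proofs}

The proof of Theorem \ref{main} has three steps. Proposition \ref{prop:coin} uses the symmetry and normalization of $q_n$ to replace the point-dependent kernels, locally, by one statistic of dimension $d^2+d$. Proposition \ref{prop:finite} turns this into a local exponential family, and Proposition \ref{prop:sharp} reduces its order to $d$. The cross ratio in the first step is a familiar device for compatible conditional densities \cite{Bes}. The passage from difference equations to polynomials and then to normality in the last step follows the method of the Darmois--Skitovich theorem \cite{KLR}.

We fix a compatible metric on $\X$ and a countable base $\cB$ of non-empty path-connected open sets. For a map $T$ from a subset of $\X$ into a vector space, we write
\[T[z]:=\sum_{i=1}^jT(z_i),\qquad T[B^j]:=\{T[z]:z\in B^j\},\]
and we let $\cL(T,B)$ be the span of the differences $T(x)-T(y)$, $x,y\in B$. A tuple $z\in B^j$ is \textit{$T$-interior} if $T[z]+v\in T[B^j]$ for all sufficiently small $v\in\cL(T,B)$. A map $g:D\to\R^r$ is \textit{nowhere flat} if $\cL(g,B)=\R^r$ for every non-empty open $B\subseteq D$.

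\begin{lemma}\label{lem:sum}
Let $B\in\cB$ and let $T:B\to\R^r$ be continuous.
\begin{enumerate}
\item[(i)] If $j\geq\max\{1,\dim\cL(T,B)\}$, there is a compact $C\subseteq B$ such that $T[C^j]$ has non-empty interior in the affine space $T[B^j]+\cL(T,B)$. In particular, $B^j$ contains $T$-interior tuples.
\item[(ii)] Suppose that $r\geq1$, $\cL(T,B)=\R^r$ and $|T|<\beta/r$ on $B$. Let $\Psi$ be real-analytic on an open ball of radius $\beta$ in $\R^r$. If $\Psi(s+T(x))=\Psi(s)$ for all $x\in B$ whenever both arguments lie in the ball, then $\Psi$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Banakh, Jab\l o\'nska and Jab\l o\'nski \cite[Theorem 3]{BJJ} prove that the $l$-fold sum of a compact connected subset of $\R^l$ that is not contained in an affine hyperplane has non-empty interior. For (i), apply this to $T(C)$, where $C$ is a path in $B$ through finitely many points whose images affinely span $T(B)$. For (ii), let $s_0$ be the center of the ball. Then $\Psi$ is constant on $s_0+T[B^r]$, which has interior points by (i).
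\end{proof}

\begin{lemma}\label{lem:dens}
Let $(X_n)_{n\geq1}$ be regular and exchangeable. There is a jointly measurable process $f(x)\geq0$, $x\in\X$, continuous in probability, such that $\tP(dx)=f(x)\nu(dx)$ a.s.\ and, for every tuple $z$,
\begin{equation}\label{mom}
p(z)=\E L(z),\qquad\mbox{where }L(z):=\prod_if(z_i).
\end{equation}
If $O$ is open and $x\in O$, then $\tP(O)>0$ a.s.\ on $\{f(x)>0\}$.
\end{lemma}

\begin{proof}
Let $f_\epsilon(x)$ be the ratio of the $\tP$-measure to the $\nu$-measure of the ball of radius $\epsilon$ around $x$. Then $\E\prod_if_{\epsilon_i}(z_i)$ is the average of $p$ over a product of balls, and tends to $p(z)$ as $\max_i\epsilon_i\to0$. Expanding $\E(f_\epsilon(x)-f_{\epsilon'}(x))^{2j}$ shows that $f_\epsilon(x)$ converges in every $L^{2j}$ to some $f(x)$. This gives \eqref{mom} and the last assertion. By \eqref{mom}, $f$ is continuous in $L^2$, so it has a jointly measurable version.

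For a Borel set $B$, the map $x\mapsto\int_Bp(x,y)\nu(dy)$ is continuous by Scheff\'e's lemma. Hence it equals $\lim_\epsilon\E[f_\epsilon(x)\tP(B)]=\E[f(x)\tP(B)]$. It follows that $\E(\tP(B)-\int_Bf\,d\nu)^2=0$.
\end{proof}

For a finite product $O=O_1\times\cdots\times O_j$ of non-empty open sets, we put
\[A_O:=\{\tP(O_1)>0,\ldots,\tP(O_j)>0\},\]
and call such events \textit{basic}. They have positive probability, because $p>0$, and are closed under finite intersections. By Fubini's theorem, an event that holds a.s.\ on $\{L(\rho)>0\}$ for every $\rho\in O$ holds a.s.\ on $A_O$.

Until the end of the proof of Theorem \ref{main}, its assumptions are in force. We write $q=q_n$ and
\[m:=d^2+d+1,\qquad\kappa:=n-2m\geq2d.\]

\begin{proposition}\label{prop:coin}
Every non-empty open set contains a set $D\in\cB$ for which there exist a product $O\subseteq\X^\kappa$ of sets from $\cB$ and a continuous $g:D\to\R^{m-1}$ with the following property. If $u,u'\in D^m$ and $g[u]=g[u']$, then there is a constant $c>0$ such that
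\begin{equation}\label{coin}
L(u)=cL(u')\qquad\mbox{a.s.\ on }A_O.
\end{equation}
\end{proposition}

\begin{proof}
Fix a point $o\in\X$ and a countable dense set $\X_0\subseteq\X$. Put $T_x:=(K_x,K_o):\X\to\R^{2d}$. For $z\in\X^n$ and $w\in\X^{n-1}$, define
\[W_x(z):=\frac{q(x\mid z)}{q(o\mid z)}=\frac{p(z,x)}{p(z,o)},\qquad\Gamma_{x,y}(w):=\frac{p(w,x,y)\,p(w,o,o)}{p(w,x,o)\,p(w,y,o)}.\]
By \eqref{def}, $W_x(z)$ is a function of $T_x[z]$. By the symmetry of $p$,
\begin{equation}\label{cross}
\Gamma_{x,y}(w)=\frac{W_x(w,y)}{W_x(w,o)}=\frac{W_y(w,x)}{W_y(w,o)}.
\end{equation}
Hence, for fixed $x$ and $y$, $\Gamma_{x,y}(w)$ is a function of $T_x[w]$, and it is also a function of $T_y[w]$.

\smallskip
\textit{Step 1.} We claim that for every $y\in\X$ there are a set $B\in\cB$ containing $y$, a product $O\subseteq\X^\kappa$ of sets from $\cB$, and points $x_1,\ldots,x_d\in\X_0$ such that, with $g:=(K_o,K_{x_1},\ldots,K_{x_d})$,
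\begin{equation}\label{claim}
\Gamma_{x,y}(\rho,w)=\Gamma_{x,y}(\rho,w')\quad\mbox{for all }x\in\X,\ \rho\in O,\ w,w'\in B^{2m-1}\mbox{ with }g[w]=g[w'].
\end{equation}

Take $U\in\cB$ containing $y$, and put $\cL:=\cL(T_y,U)$. Since $\kappa\geq2d$, Lemma \ref{lem:sum} gives $\rho_0\in U^\kappa$ and $\epsilon>0$ such that $T_y[\rho_0]+v\in T_y[U^\kappa]$ for all $v\in\cL$ with $|v|<3\epsilon$. Choose $O\subseteq U^\kappa$ with $|T_y[\rho]-T_y[\rho_0]|<\epsilon$ for $\rho\in O$. Choose $B\subseteq U$ containing $y$ with $|T_y-T_y(y)|<\epsilon/(2m)$ on $B$. Let
\[S:=\bigl\{T_y[\rho_0]+(2m-1)T_y(y)+v:\ v\in\cL,\ |v|<2\epsilon\bigr\}.\]
Then $T_y[\rho,w]\in S$ for $\rho\in O$ and $w\in B^{2m-1}$. Conversely,
\begin{equation}\label{comp}
\mbox{for all }s\in S\mbox{ and }w\in B^{2m-1},\mbox{ there is }\rho\in U^\kappa\mbox{ with }T_y[\rho,w]=s.
\end{equation}
For each $x$, let $\Phi_x$ be the function on $S$ such that $\Gamma_{x,y}(\rho,w)=\Phi_x(T_y[\rho,w])$ whenever $T_y[\rho,w]\in S$, and let
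\[Z_x:=\bigl\{v\in\R^d\times\{0\}:\ (v,0)\in\cL\bigl((T_y,K_x),B\bigr)\bigr\}\subseteq\cL.\]

Fix $s\in S$. Since $2m-1\geq3d$, there is a $(T_y,K_x)$-interior $w\in B^{2m-1}$. Choose $\rho$ as in \eqref{comp}. For every small $v\in Z_x$ there is $w'\in B^{2m-1}$ with $T_y[w']=T_y[w]+v$ and $K_x[w']=K_x[w]$. The $K_o$-component of $v$ is zero, so $T_x[w']=T_x[w]$. Therefore
\[\Phi_x(s+v)=\Gamma_{x,y}(\rho,w')=\Gamma_{x,y}(\rho,w)=\Phi_x(s).\]
As $s$ was arbitrary, $\Phi_x$ is locally constant, and hence constant, on each of the convex sets $S\cap(s+Z_x)$.

The $Z_x$ are subspaces of a space of dimension $d$, so there are $x_1,\ldots,x_d\in\X_0$ with $\bigcap_{x\in\X_0}Z_x=\bigcap_{j\leq d}Z_{x_j}$. If $w,w'\in B^{2m-1}$ and $g[w]=g[w']$, then $T_y[w']-T_y[w]$ belongs to every $Z_{x_j}$, and so to $Z_x$ for every $x\in\X_0$. This proves \eqref{claim} for $x\in\X_0$. The continuity of $p$ extends it to all $x$.

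\smallskip
\textit{Step 2.} There are countably many choices of $(B,O,x_1,\ldots,x_d)$. For each choice, the set $C$ of all $y\in\X$ that satisfy \eqref{claim} is closed, and by Step 1 the sets $C\cap B$ cover $\X$. By Baire's theorem, every non-empty open set contains some $D\in\cB$ that lies in one of the sets $C\cap B$. Fix this $D$ and the corresponding $O$ and $g$.

Let $\rho\in O$ and let $u,u'\in D^m$ satisfy $g[u]=g[u']$. For $v=(v',y)\in D^m$, \eqref{cross} and \eqref{claim} give
\[\frac{W_x(\rho,u,v)}{W_x(\rho,u',v)}=\frac{W_x(\rho,u,v',o)}{W_x(\rho,u',v',o)}.\]
The left-hand side is symmetric in $v$ and does not depend on the last coordinate of $v$, so it does not depend on $v\in D^m$. Moreover, $q(o\mid\rho,u,v)=q(o\mid\rho,u',v)$, because $K_o[u]=K_o[u']$. Thus there is a positive continuous function $\lambda$ such that
\[q(x\mid\rho,u,v)=\lambda(x)\,q(x\mid\rho,u',v)\qquad\mbox{for all }x\in\X,\ v\in D^m.\]
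Put $\pi:=q(\cdot\mid\rho,u,u')$. Taking $v=u$ and $v=u'$, we see that $\lambda\pi$ and $\pi/\lambda$ are probability densities, as is $\pi$. Hence $\int(\lambda^{1/2}-\lambda^{-1/2})^2\pi\,d\nu=0$, and $\lambda\equiv1$. In terms of $p$, this reads
\[\frac{p(\rho,u,v,x)}{p(\rho,u',v,x)}=\frac{p(\rho,u,v)}{p(\rho,u',v)}.\]
The left-hand side is symmetric in $(v,x)\in D^{m+1}$ and does not depend on $x$, so it is a constant $c>0$. Using $p(\rho,u,v)=c\,p(\rho,u',v)$ for $v=u$ and $v=u'$, we obtain from \eqref{mom}
\[\E\bigl[L(\rho)(L(u)-cL(u'))^2\bigr]=p(\rho,u,u)-2c\,p(\rho,u,u')+c^2p(\rho,u',u')=0.\]
Thus $L(u)=cL(u')$ a.s.\ on $\{L(\rho)>0\}$. The constant $c$ is the same for all $\rho\in O$, since $\{L(\rho)L(\rho')L(u')>0\}$ has positive probability for any $\rho,\rho'$. This proves \eqref{coin}.
\end{proof}

\begin{proposition}\label{prop:finite}
Every non-empty open set contains a set $D\in\cB$ for which there exist a product $O\subseteq\X^\kappa$ of sets from $\cB$, an integer $r\leq m-1$, continuous functions $h:D\to(0,\infty)$ and $g:D\to\R^r$, and random variables $\alpha\in\R$ and $\eta\in\R^r$ with the following property. For every $y\in D$, with $A:=A_O\cap\{\tP(D)>0\}$,
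\begin{equation}\label{finite}
f(y)=\one_A\,h(y)\exp\bigl(\alpha+\eta\cdot g(y)\bigr)\qquad\mbox{a.s.\ on }A_O.
\end{equation}
\end{proposition}

\begin{proof}
Take $D$, $O$ and $g$ from Proposition \ref{prop:coin}. Shrink $D$ within $\cB$ so that $r:=\dim\cL(g,D)$ is minimal. In affine coordinates on the span of $g(D)$, we may then assume that $g:D\to\R^r$ is nowhere flat.

We first determine where $f$ vanishes. Let $v\in D^{m-1}$ be $g$-interior. If $|g(y)-g(y')|$ is below a threshold depending only on $v$, there is $v'\in D^{m-1}$ with $g[v,y]=g[v',y']$. By \eqref{coin}, $f(y)>0$ then implies $f(y')>0$ a.s.\ on $A_O\cap\{L(v)>0\}$, and the same holds with $y$ and $y'$ interchanged. Since $D$ is connected and contains $v_1$, we get
\[f(y')>0\qquad\mbox{a.s.\ on }A_O\cap\{L(v)>0\},\quad\mbox{for every }y'\in D.\]
Given $y\in D$, Lemma \ref{lem:sum} and nowhere flatness provide $g$-interior tuples $v$ converging to $(y,\ldots,y)$. Along them, $\Pp(f(y)>0,L(v)=0)\to0$. Hence the event $A_O\cap\{f(y)>0\}$ is a.s.\ the same for all $y\in D$. By Fubini's theorem it equals $A$ a.s., and it does not change if $D$ is shrunk further.

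On $A\times A$, equipped with the product measure, define
\[\xi(y)(\omega,\omega'):=\log f(y)(\omega)-\log f(y)(\omega').\]
Then $\xi$ is a continuous map from $D$ into the Hausdorff topological vector space of real random variables on $A\times A$, with convergence in probability. By \eqref{coin}, $g[u]=g[u']$ implies $\xi[u]=\xi[u']$ for $u,u'\in D^m$. Appending a common point, we see that $\xi[v]=G(g[v])$ for $v\in D^{m-1}$ and some function $G$. By Lemma \ref{lem:sum}, there is a compact $C\subseteq D$ such that $g[C^{m-1}]$ contains a ball, say with center $s_0$ and radius $2\epsilon$. By compactness, $G$ is continuous on this ball. For $s,s'$ in the ball and $y,y'\in D$,
\begin{equation}\label{pex}
s'-s=g(y)-g(y')\quad\Longrightarrow\quad G(s')-G(s)=\xi(y)-\xi(y').
\end{equation}
Shrink $D$ so that $g$ oscillates by less than $\epsilon/m$ on it. Iterating \eqref{pex}, we obtain
\[G(s+g[v]-g[v'])-G(s)=\xi[v]-\xi[v']\qquad\mbox{for }|s-s_0|<\epsilon,\ v,v'\in D^{m-1}.\]
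The vectors $a=g[v]-g[v']$ fill a neighborhood of the origin. So, for small $a$, the increment $G(s+a)-G(s)$ does not depend on $s$. It is therefore additive in $a$ near the origin and, being continuous, linear. After shrinking $D$ once more, \eqref{pex} shows that $\xi$ is an affine function of $g$ on $D$.

Choose $y_0,\ldots,y_r\in D$ with affinely independent values of $g$, and let $b_j(y)$ be the barycentric coordinates of $g(y)$ with respect to these values. Then $\xi(y)=\sum_jb_j(y)\xi(y_j)$. In other words, conditionally on $A$, the random variable $\log f(y)-\sum_jb_j(y)\log f(y_j)$ equals an independent copy of itself. It is thus a constant $\log h(y)$, and $h$ is continuous because $f$ is continuous in probability. As the $b_j$ are affine in $g$, \eqref{finite} follows.
\end{proof}

\begin{proposition}\label{prop:sharp}
Every non-empty open set contains a set $D\in\cB$ for which there exist a basic event $A'$, an integer $r\leq d$, a continuous $h:D\to(0,\infty)$, a continuous nowhere flat $g:D\to\R^r$ and random variables $\alpha,\eta$ such that, for every $y\in D$,
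\begin{equation}\label{sharp}
f(y)=h(y)\exp\bigl(\alpha+\eta\cdot g(y)\bigr)
\end{equation}
holds a.s.\ on $A'$.
\end{proposition}

\begin{proof}
Start from \eqref{finite}, with $O=O_1\times\cdots\times O_\kappa$. Proposition \ref{prop:finite}, applied inside $O_i$, gives a point $\rho_i\in O_i$ such that $f(\rho_i)>0$ a.s.\ on a basic event. Hence, with $\rho=(\rho_1,\ldots,\rho_\kappa)$, the event
\[E:=A\cap\{L(\rho)>0\}\]
contains a basic event $A'$, up to a null set. By Lemma \ref{lem:dens}, $\{L(\rho)>0\}\subseteq A_O$ a.s., so $L(\rho)f(y)=0$ a.s.\ outside $E$ for every $y\in D$.

Consider all representations \eqref{sharp} with continuous $h$ and $g$ that are valid a.s.\ on $E$, for $y$ in some subset of $D$ belonging to $\cB$. Choose one with minimal $r\leq m-1$, and call the subset $D$ again. By minimality, $g$ is nowhere flat, and
\begin{equation}\label{nondeg}
\eta\cdot v\mbox{ is not a.s.\ constant on }E\qquad\mbox{for every }v\neq0.
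\end{equation}
Indeed, a direction in which $g$ is constant could be absorbed into $\alpha$, and a direction in which $\eta$ is constant could be absorbed into $h$. We assume that $r>d$ and derive a contradiction.

\smallskip
\textit{Step 1: directions that do not affect the prediction.} For $j=0,1$, define
\[M_j(s):=\E\bigl[\one_EL(\rho)\exp\bigl((2m+j)\alpha+\eta\cdot s\bigr)\bigr],\qquad\Lambda_j:=\log M_j.\]
By \eqref{mom}, for $z\in D^{2m}$ and $y\in D$,
\[p(\rho,z)=M_0(g[z])\prod_ih(z_i),\qquad p(\rho,z,y)=M_1(g[z]+g(y))\,h(y)\prod_ih(z_i).\]
Let $S$ be the interior of the convex hull of $g[D^{2m}]$, and let $S_1$ be the interior of the convex set $\{M_1<\infty\}$. Then $\Lambda_0$ is finite and real-analytic on $S$, $\Lambda_1$ is real-analytic on $S_1$, and $S+g(y)\subseteq S_1$ for all $y\in D$. Put
\[\psi_y(s):=\Lambda_1(s+g(y))-\Lambda_0(s),\qquad N_y:=\{v\in\R^r:\partial_v\psi_y=0\mbox{ on }S\},\]
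so that $q(y\mid\rho,z)=h(y)\exp\psi_y(g[z])$ whenever $g[z]\in S$.

We show that $N_y\neq\{0\}$. The space $\cL((g,K_y),D)$ projects onto $\R^r$, so its dimension is between $r$ and $r+d\leq2m$. Since $r>d$, it contains a vector $(v,0)$ with $v\neq0$. If $z\in D^{2m}$ is $(g,K_y)$-interior and $t$ is small, there is $z'\in D^{2m}$ with $g[z']=g[z]+tv$ and $K_y[z']=K_y[z]$. By \eqref{def}, $\partial_v\psi_y(g[z])=0$. By Lemma \ref{lem:sum}, the points $g[z]$ obtained in this way fill a non-empty open subset of $S$. Hence $v\in N_y$ by analyticity.

The space $N_y^\perp$ is spanned by the gradients $\nabla\psi_y(s)$, $s\in S$, which are continuous in $y$. Near a point where its dimension is maximal, $N_y$ therefore depends continuously on $y$. Fix a ball in $S$ with center $s_0$ and radius $2\beta$, and let $S'$ be the concentric open ball of radius $\beta$. Choose $D'\in\cB$ inside $D$ on which $N_y$ is continuous and $g$ oscillates by less than $\beta/r$. Let $N\neq\{0\}$ be the span of the $N_y$, $y\in D'$, and let $H_j(s)$ be the Hessian of $\Lambda_j$ at $s$, restricted to $N\times N$.

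\smallskip
\textit{Step 2: $H_0$ is a polynomial.} By the definition of $N_y$,
\begin{equation}\label{hess}
H_1(s+g(y))(\cdot,\delta)=H_0(s)(\cdot,\delta)\qquad\mbox{for }s\in S,\ y\in D',\ \delta\in N_y.
\end{equation}
Let $x,y\in D'$, $\gamma\in N_x$ and $\delta\in N_y$. Applying \eqref{hess} once for $y$ and once for $x$, we get
\begin{equation}\label{per}
H_0(s+g(x)-g(y))(\gamma,\delta)=H_1(s+g(x))(\gamma,\delta)=H_0(s)(\gamma,\delta),
\end{equation}
whenever both arguments of $H_0$ lie in $S$.

Fix $y$ and $\delta$, and put $\Phi(s):=H_0(s)(\cdot,\delta)$. There are $l\leq r$ points $x_i\in D'$ with $N_{x_1}+\cdots+N_{x_l}=N$. By continuity, this equality persists when each $x_i$ ranges over some $U_i\in\cB$, $U_i\subseteq D'$. Write $a_i=g(x_i)-g(y)$ and $\Delta_a\Phi(s)=\Phi(s+a)-\Phi(s)$. By \eqref{per}, the linear form $\Delta_{a_i}\Phi$ vanishes on $N_{x_i}$. Since difference operators commute,
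\[\Delta_{a_1}\cdots\Delta_{a_l}\Phi=0\quad\mbox{on }S',\qquad\mbox{for all }x_1\in U_1,\ldots,x_l\in U_l.\]
Lemma \ref{lem:sum}(ii), with $T=g-g(y)$ on $U_1$, shows that $\Delta_{a_2}\cdots\Delta_{a_l}\Phi$ is constant on $S'$. Thus every first-order partial derivative of $\Phi$ satisfies the same equation with $\Delta_{a_1}$ removed. After $l$ such steps, all partial derivatives of $\Phi$ of order $l$ vanish on $S'$, and hence on $S$. The vectors $\delta$ span $N$, so $H_0$ is a polynomial on $S$.

\smallskip
\textit{Step 3: $H_0$ and $H_1$ are equal to the same constant.} Let $v\in N$, and let $V$ be the polynomial $V(s)=H_0(s)(v,v)$. For $s\in S$, the function $t\mapsto\Lambda_0(s+tv)-\Lambda_0(s)$ is a polynomial near $0$. It is the cumulant generating function of $\eta\cdot v$ under the probability measure proportional to $\one_EL(\rho)e^{2m\alpha+\eta\cdot s}d\Pp$. By analytic continuation, the corresponding characteristic function is the exponential of a polynomial. Marcinkiewicz's theorem \cite{Mar} states that such a polynomial has degree at most two. So $\eta\cdot v$ is normal with variance $V(s)$ under this measure. Consequently, $M_0$ is finite on $S+\R v$ and
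\[M_0(s+tv)M_0(s-tv)=M_0(s)^2\exp(t^2V(s))\qquad\mbox{for }s\in S,\ t\in\R.\]
Both sides are holomorphic in $(s,t)\in(S+i\R^r)\times\mathbb{C}$, so the identity holds there as well. For $s=s_0+i\tau$ and $t\in\mathbb{C}$, the bound $|M_0(\zeta)|\leq M_0(\operatorname{Re}\zeta)$ gives
\[|M_0(s)|^2\exp\operatorname{Re}(t^2V(s))\leq M_0(s_0)^2\exp(|t|^2V(s_0)).\]
If $M_0(s)\neq0$, let $|t|\to\infty$ along a ray on which $t^2V(s)\geq0$. We obtain $|V(s_0+i\tau)|\leq V(s_0)$. This holds for a dense set of $\tau$, because $M_0(s_0+i\tau)$ is real-analytic in $\tau$ and non-zero at $\tau=0$. A bounded polynomial is constant, so $V$ is constant.

By polarization, $H_0$ is a constant form $H$. By \eqref{hess} and analyticity, $H_1(\cdot,\delta)=H(\cdot,\delta)$ on all of $S_1$, for every $\delta\in N_y$ and $y\in D'$. Hence $H_1=H$.

\smallskip
\textit{Step 4: the contradiction.} Fix $v\in N\setminus\{0\}$. By \eqref{nondeg}, $H(v,v)>0$. By Step 3, $\eta\cdot v$ is normal with this same variance under the tilted measures associated with $M_0$ at $s\in S$ and with $M_1$ at $s+g(y)$. Therefore
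\[\frac{M_1(s+tv+g(y))}{M_0(s+tv)}=\exp\bigl(\psi_y(s)+t\,\partial_v\psi_y(s)\bigr)\qquad\mbox{for }s\in S,\ y\in D,\ t\in\R.\]
On the other hand, by \eqref{sharp}, for every $s'\in\R^r$,
\[\int_Dh(y)M_1(s'+g(y))\nu(dy)=\E\bigl[\one_EL(\rho)e^{2m\alpha+\eta\cdot s'}\tP(D)\bigr]\leq M_0(s').\]
Thus $\int_Dh(y)\exp(\psi_y(s)+t\,\partial_v\psi_y(s))\nu(dy)\leq1$ for all real $t$. Letting $t\to\pm\infty$, we get $\partial_v\psi_y(s)=0$ for $\nu$-a.e.\ $y\in D$, and then for all $y\in D$ by continuity. It follows that
\[\partial_v\Lambda_0(s+g(x)-g(y))=\partial_v\Lambda_1(s+g(x))=\partial_v\Lambda_0(s)\qquad\mbox{for }s\in S',\ x,y\in D'.\]
By Lemma \ref{lem:sum}(ii), $\partial_v\Lambda_0$ is constant on $S'$. This contradicts $H(v,v)>0$, so $r\leq d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $D_1,D_2,\ldots$ be a maximal disjoint family of sets $D\in\cB$ with the property in Proposition \ref{prop:sharp}. By that proposition, their union is dense. Fix one such $D$, together with $h$, $g$ and $A'$, and let $P\in\cS(Q)$.

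The event $A'$ has the form $\{\tP\in\mathcal{A}\}$, where $\mathcal{A}$ is a weakly open set of probability measures that contains $P$. By Fubini's theorem, $Q$-almost every member of $\mathcal{A}$ has a density of the form \eqref{sharp} on $D$. Since $P\in\supp Q$, there are probability measures $P_j\to P$ weakly that have density $h\exp(\alpha_j+\eta_j\cdot g)$ on $D$.

Suppose that $|\eta_j|\to\infty$ along a subsequence, on which we may assume $\eta_j/|\eta_j|\to e$. As $e\cdot g$ is not constant, there are non-empty open sets $B_1,B_2\subseteq D$, on which $g$ and $\log h$ are bounded, with $\sup_{B_1}e\cdot g<\inf_{B_2}e\cdot g$. Then $P_j(B_1)\leq P_j(B_1)/P_j(B_2)\to0$ along the subsequence. This contradicts $\liminf_jP_j(B_1)\geq P(B_1)>0$. So $(\eta_j)$ is bounded. For a non-empty open $B\subseteq D$ on which $g$ and $\log h$ are bounded, the inequalities $P_j(B)\leq1$ and $\liminf_jP_j(B)>0$ now show that $(\alpha_j)$ is bounded.

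Along a subsequence, $(\alpha_j,\eta_j)\to(\alpha,\eta)$, and the densities converge uniformly on every such $B$. Hence $P$ has density $h\exp(\alpha+\eta\cdot g)$ on $D$. Adding zero coordinates to $g$ if necessary, we obtain \eqref{form}. The last assertion follows from $\tP\in\supp Q$ a.s.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:support}]
The inequality $d_n<\lfloor\sqrt{n/2}\rfloor$ is equivalent to $n\geq2(d_n+1)^2$, so Theorem \ref{main} applies. As $\X$ is not discrete, some $B\in\cB$ has more than one point, and therefore no isolated points. Any $D_k$ that meets $B$ is infinite. Thus there is a bounded continuous function $\varphi$ on $\X$ whose restriction to $D_k$ is not an affine function of $g_k$.

Let $\varphi_0$ be bounded and continuous, and let $P_t$ be the probability measure proportional to $e^{\varphi_0+t\varphi}\nu$. By \eqref{form}, $P_t\in\supp Q$ for at most one $t\in\R$. Hence $P_0$ is not an interior point of $\supp Q$. The measures $P_0$ are weakly dense, because $\nu$ has full support, so the closed set $\supp Q$ has empty interior.
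\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:analytic}]
The upper bound is Example \ref{ex:exp}. For the lower bound, suppose that $d:=d_n<\lfloor\sqrt{n/2}\rfloor$. Almost surely, $\tP$ belongs to the set of those $P\in\cS(Q)$ that have a positive real-analytic density $f_P$. Let $\mathcal{V}$ be the span of the constants and of the functions $\log(f_P/f_{P'})$, for $P,P'$ in this set. By analyticity, restriction to $D_1$ is injective on $\mathcal{V}$. By \eqref{form}, the restrictions are affine functions of $g_1$. Hence $\dim\mathcal{V}\leq d+1$, which means that $r\leq d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:circle}]
Sufficiency is Example \ref{ex:exp}. Conversely, suppose that $q_n$ has order $d$. The set $\cS(Q)$ is rotation invariant, and finitely many rotations of $D_1$ cover the circle. By \eqref{form}, every $P\in\cS(Q)$ has a positive continuous density $f_P$, and the span $\mathcal{V}$ of the constants and of the functions $\log(f_P/f_{P'})$, $P,P'\in\cS(Q)$, is finite-dimensional.

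Being rotation invariant, $\mathcal{V}$ is spanned by $1$ and by $\cos jx,\sin jx$ for $j$ in a finite set $J$. Restricting to $D_1$ as in the previous proof gives $1+2|J|\leq d+1$. Finally, $\log f_P$ differs from each of its rotations by an element of $\mathcal{V}$. Averaging over all rotations shows that $\log f_P\in\mathcal{V}$.
\end{proof}

\section{Discussion}\label{sec:disc}

For regular sequences, the rigidity of exchangeable urns with dominated reinforcement does not come from their linearity. It is already present when the prediction at each point uses a bounded number of continuous sums. The two classical nonparametric priors with explicit predictions are outside this setting for identifiable reasons: the Dirichlet process has singular reinforcement, and P\'olya trees use the counts of infinitely many nested sets.

Several questions remain open. On the real line, a regular sequence whose prior has full weak support satisfies $\lfloor\sqrt{n/2}\rfloor\leq d_n\leq n$, and we have not determined the true order of growth. The square root enters only through the intermediate statistic of dimension $d^2+d$ in Proposition \ref{prop:coin}. Example \ref{ex:lenk} shows that rules specified up to a normalizing constant can have full support at a given sample size, and we do not know whether they can do so, with bounded order, at all sample sizes. Finally, Theorem \ref{main} concerns exact exchangeability and distributions with full support. It does not limit how well kernel rules can approximate Bayesian predictions.

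\end{document}
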